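\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tm}{\tau_{\mathrm{mix}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Nested Methods for Optimization with Markovian Stochasticity\\ in Arbitrary Geometry: the Overhead Is an Iterated Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
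\maketitle

\begin{abstract}
This paper studies smooth convex minimization and monotone variational inequalities whose oracle noise is driven by a Markov chain with mixing time $\tm$. Let $N$ be the complexity of the noiseless problem and let $U=\sigma^2D^2/\varepsilon^2$. Solodkin, Veprikov and Beznosikov obtained the complexity $N+\tm U$ up to logarithmic factors, in expectation and for $\ell_p$-norms with $1\le p\le2$. We propose nested mirror methods that need $\cO(N+\tm U(\log^*U)^3)$ oracle calls in every norm, where $\log^*$ is the iterated logarithm and the constant is absolute. The methods also have high-probability guarantees. For minimization we prove that an iterated logarithm is unavoidable: on a Euclidean ball with $\tm=1$ and $N=U$, every randomized first-order method needs $\Omega(U\log^*U)$ calls.
\end{abstract}

\section{Introduction}

Stochastic first-order methods are usually analyzed under independent noise, and in that case their complexity is known up to a constant factor. Consider a convex $L$-smooth function, a domain of size $D$ and noise of level $\sigma$. Accuracy $\varepsilon$ then costs $\cO(N+U)$ oracle calls \cite{lan}, where
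\begin{equation}\label{eq:NU}
N:=\max\Big\{1,\sqrt{LD^2/\varepsilon}\Big\},\qquad U:=\sigma^2D^2/\varepsilon^2 .
\end{equation}
In reinforcement learning and in random-walk methods on networks, the samples instead form a Markov chain. The current iterate is correlated with the current sample, so the stochastic gradient is biased.

Duchi et al.\ \cite{duchi} analyzed Mirror Descent with such samples for non-smooth problems and showed that the stochastic term must be multiplied by the mixing time $\tm$. Dorfman and Levy \cite{dorfman} controlled the bias by multilevel Monte Carlo batching. Beznosikov et al.\ \cite{beznosikov} combined this batching with acceleration in the Euclidean setup, paying $\tm$ in both terms. Solodkin, Veprikov and Beznosikov \cite{svb} removed $\tm$ from the deterministic term and reached $\widetilde\cO(N+\tm U)$ for $\ell_p$-norms, $1\le p\le2$. Later work has mostly changed the assumptions. It treats heavy tails and slow mixing \cite{longtails}, or uses regularity of the noise in the decision variable \cite{fort,biyikoglu}.

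Variational inequalities (VI) with Lipschitz monotone operators have a parallel history. Mirror-Prox \cite{nemirovski04} was extended to independent noise in \cite{jnt} and to Markovian noise in \cite{beznosikov,svb}, again with logarithmic losses.

It is natural to expect that the logarithms are an artifact of batching and that the true complexity is $N+\tm U$. We show that they can be reduced to a power of the iterated logarithm, and that they cannot be reduced to a constant.

\subsection{Our contribution}

$\bullet$ We give an accelerated method that makes $\cO(N+\tm U(\log^*U)^3)$ oracle calls (Theorem \ref{th:min}, Corollary \ref{cor:min}). This improves Theorem 2 and Corollary 2 of \cite{svb}. The norm is arbitrary, no factor depends on the dimension, and the deterministic term has no overhead. We also obtain a high-probability guarantee.

$\bullet$ We prove that every randomized first-order method needs $\Omega(U\log^*U)$ calls when $N\ge U$, already for $\tm=1$ (Proposition \ref{prop:lower}). Hence no method attains $\cO(N+\tm U)$.

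$\bullet$ Both bounds extend to all ratios of $N$ and $U$ through one explicit quantity $H\le\log^*U$. For each fixed mixing time, the overhead in the stochastic term lies between $H$ and $H^3$, up to constants.

$\bullet$ The same scheme gives the corresponding improvement of Theorem 4 of \cite{svb} for variational inequalities (Theorem \ref{th:vi}, Corollary \ref{cor:vi}).

\medskip
\textbf{Notations.} The dual of a norm $\|\cdot\|$ on $\R^d$ is $\|\cdot\|_*$. The symbols $\cO$ and $\Omega$ hide absolute constants only, and $\widetilde\cO$ also hides logarithms. Let $\exp_2^{[r]}$ be the $r$-fold iterate of $x\mapsto2^x$. We set
\[
\log^*U:=\min\{r\ge1:\exp_2^{[r]}(1)\ge U\},\qquad
H(U,N):=\min\big\{r\ge1:\exp_2^{[r]}(\max\{1,U/N\})\ge U\big\},
\]
so that $H(U,N)\le\log^*U$, with equality for $N\ge U$. For a random variable $X$ and a number $c>0$, the notation $X\preceq c$ means $\E\exp(X/c)\le e$.

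\section{Main results}

\subsection{Nested Accelerated Mirror Descent}

We first consider the problem
\begin{equation}\label{eq:min}
f^*:=\min_{x\in\cX}f(x),
\end{equation}
where $\cX\subset\R^d$ is convex and compact. Let $\omega:\cX\to\R$ be lower semicontinuous and $1$-strongly convex with respect to $\|\cdot\|$, and let
\[
V(x,y):=\omega(y)-\omega(x)-\ip{\omega'(x)}{y-x},\qquad \omega'(x)\in\partial\omega(x).
\]
The choice of subgradients is described in Appendix \ref{app:aux}. We are given a starting point $x^0$ and a number $D>0$ with $V(x^0,y)\le D^2$ for all $y\in\cX$.

A method learns about $f$ only through oracle calls. The $s$-th call, made at a point $x\in\cX$, returns a vector $G(x,Z_s)$; for example, $G(x,Z)=\nabla F(x,Z)$ when $f=\E_\pi F(\cdot,Z)$. The states $Z_s$ are not observed. The chain moves once per call, so waiting for it to mix costs oracle calls. The assumptions are those of \cite{svb}.

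\begin{assumption}\label{as:smooth}
$f$ is differentiable and $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ for all $x,y\in\cX$.
\end{assumption}
\begin{assumption}\label{as:convex}
$f$ is convex on $\cX$.
\end{assumption}
\begin{assumption}\label{as:chain}
$\{Z_s\}$ is a Markov chain with kernel $P$ and invariant distribution $\pi$. There is an integer $\tm\ge1$ such that $|P^{k\tm}(z,A)-\pi(A)|\le2^{-k}$ for all states $z$, measurable sets $A$ and integers $k\ge1$.
\end{assumption}
\begin{assumption}\label{as:noise}
For some $\sigma>0$, the mean $G(x):=\E_\pi G(x,Z)$ satisfies $\|G(x,z)-G(x)\|_*\le\sigma$ for all $x$ and $z$. In problem \eqref{eq:min}, $G(x)=\nabla f(x)$.
\end{assumption}

Assumption \ref{as:chain} is uniform geometric ergodicity in its usual total variation form. The chain may start from any distribution. No continuity of $G(\cdot,z)$ is required.

Our method acts on every oracle answer at once, although the answer is biased, and checks it later. A \emph{record} is a triple $(a,p,g)$, where $a\in[0,1]$ is a weight, $p\in\cX$ is a point and $g$ is an oracle answer obtained at $p$. For a list $I$ of records we need the vector
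\[
S(I):=\sum_{(a,p,g)\in I}a\,G(p).
\]
Algorithm \ref{alg:est} estimates it by waiting and then querying some of the old points again. Throughout, $n\ge2$ and $M\ge1$ are powers of two. The first is the number of steps of the method, and the second sets the number of repeated queries.

\begin{algorithm}[ht]
\caption{\texttt{Estimate}$(I)$}\label{alg:est}
\begin{algorithmic}[1]
\State $m=|I|M/n$, \quad $\widehat S=\sum_{(a,p,g)\in I}a\,g$
\If{$m\ge1$}
\State Make $m\tm$ oracle calls and discard the answers
\For{$i=1,\dots,m$}
\State Make $\tm-1$ oracle calls and discard the answers
\State Draw $(a,p,g)$ uniformly from $I$, call the oracle at $p$ and receive $\widetilde g$
\State $\widehat S\gets\widehat S+\frac nM\,a\,(\widetilde g-g)$
\EndFor
\EndIf
\State \Return $\widehat S$
\end{algorithmic}
\end{algorithm}

A wait of $m$ mixing times leaves a bias of order $2^{-m}$, which can be tolerated about $2^m$ times before it has to be corrected. This suggests checking blocks whose lengths grow like a tower. We set
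\begin{equation}\label{eq:levels}
m_0=\frac Mn,\qquad m_j=\min\{M,2^{\lfloor m_{j-1}\rfloor}\},\qquad K_j=\frac{m_j}{m_{j-1}},\qquad J=J(n,M)=\min\{j:m_j=M\}.
\end{equation}
Each $m_j$ is a power of two with an integer exponent, each $K_j$ is an integer, and $1\le J\le1+\log^*M$. In Algorithm \ref{alg:namd}, a call of level $j$ makes $m_jn/M$ steps.

\begin{algorithm}[ht]
\caption{\texttt{Nested Accelerated Mirror Descent (NAMD)}}\label{alg:namd}
\begin{algorithmic}[1]
\State {\bf Parameters:} $n$, $M$, $\alpha>0$ and $\Lambda=2L/n$
\State {\bf Initialization:} global counter $t=0$, \ $x_f^0=x^0$
\State Call \textsc{Run}$(J,x^0)$ and output $x_f^n$
\Procedure{Run}{$j,w_0$}
\State {\bf if} $j=0$ {\bf then return} \textsc{Step}$(w_0)$
\For{$k=1,\dots,K_j$}
\State $I_k=$ \textsc{Run}$(j-1,w_{k-1})$, \quad $\widehat S_k=$ \texttt{Estimate}$(I_k)$
\State $w_k=\argmin_{y\in\cX}\big\{\ip{\widehat S_k}{y}+(\Lambda+3j\alpha)V(w_{k-1},y)+\frac{\alpha}{K_j}V(w_0,y)\big\}$ \label{line:outer}
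\EndFor
\State \Return the concatenation of $I_1,\dots,I_{K_j}$
\EndProcedure
\Procedure{Step}{$w$}
\State $t\gets t+1$, \quad $\beta_t=(t+1)/2$, \quad $x_g^t=\beta_t^{-1}w+(1-\beta_t^{-1})x_f^{t-1}$
\State Call the oracle at $x_g^t$, receive $g^t$ and set $I=\{(t/n,x_g^t,g^t)\}$
\State $x^t=\argmin_{y\in\cX}\{\ip{\texttt{Estimate}(I)}{y}+(\Lambda+\alpha)V(w,y)\}$
\State $x_f^t=\beta_t^{-1}x^t+(1-\beta_t^{-1})x_f^{t-1}$
\State \Return $I$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The analysis rests on two lemmas. In a general space, averaging reduces the dual norm of the noise only up to a dimension-dependent factor. We therefore measure errors by the smaller quantity
\[
\Phi_w(\xi):=\max_{y\in\cX}\{\ip{\xi}{y-w}-\alpha V(w,y)\}\le\frac{\|\xi\|_*^2}{2\alpha}.
\]

\begin{lemma}\label{lem:dev}
Let $\Delta_1,\dots,\Delta_r$ be martingale differences for a filtration $(\cF_i)_{i\ge0}$, with $\|\Delta_i\|_*\le\kappa$. Let $w$ and $\omega'(w)$ be $\cF_0$-measurable, and let $B$ be any random vector with $\|B\|_*\le\kappa$. Then
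\[
\Phi_w\Big(B+\sum_{i=1}^r\Delta_i\Big)\preceq\frac{5r\kappa^2}{\alpha}.
\]
\end{lemma}

\begin{lemma}\label{lem:est}
Let Assumptions \ref{as:chain} and \ref{as:noise} hold and put $\kappa:=7\sigma n/M$. If $m=|I|M/n$ is a positive integer, the output of Algorithm \ref{alg:est} satisfies
\[
\widehat S-S(I)=B+\sum_{i=1}^m\Delta_i,\qquad\|B\|_*\le2^{-m}\kappa,\qquad\|\Delta_i\|_*\le\kappa .
\]
Here the $\Delta_i$ are martingale differences for $(\cF_i)$, where $\cF_0$ is the joint history of the chain and the method at the start of Algorithm \ref{alg:est}, and $\cF_i$ is this history after the $i$-th pass of its loop.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:lemmas}. They lead to the following rate.

\begin{theorem}[Convergence of \texttt{NAMD} (Algorithm \ref{alg:namd})]\label{th:min}
Let Assumptions \ref{as:smooth}--\ref{as:noise} hold for an arbitrary norm. Fix $\delta\in(0,1]$ and put
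\[
\lambda=\ln(e/\delta),\qquad\alpha=\frac{15\sigma n}{D}\sqrt{\frac\lambda M}.
\]
Then Algorithm \ref{alg:namd} makes at most $2n+4\tm JM$ oracle calls, and
\[
f(x_f^n)-f^*\le\frac{4LD^2}{n^2}+302\,J\sigma D\sqrt{\frac\lambda M}
\]
with probability at least $1-\delta$. The same bound holds for $\E[f(x_f^n)-f^*]$.
\end{theorem}

\begin{corollary}[Parameters tuning for Theorem \ref{th:min}]\label{cor:min}
Let $N$ and $U$ be as in \eqref{eq:NU}. Let $n$ be the least power of two with $n\ge4N$, and let $M\ge1$ be the least power of two with $M\ge2^{19}\lambda U\,J(n,M)^2$. Then $f(x_f^n)-f^*\le\varepsilon$ with probability at least $1-\delta$, and the number of oracle calls is
\[
T=\cO\big(N+\tm\,\lambda U\,H(\lambda U,N)^3\big).
\]
In particular, with $\lambda=1$ we get $\E[f(x_f^n)-f^*]\le\varepsilon$ after
\[
T=\cO\bigg(1+\sqrt{\frac{LD^2}{\varepsilon}}+\frac{\tm\sigma^2D^2}{\varepsilon^2}\Big(\log^*\frac{\sigma^2D^2}{\varepsilon^2}\Big)^3\bigg)\quad\text{oracle calls.}
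\]
\end{corollary}

\textbf{Sketch proof of Theorem \ref{th:min}.} Each step defines an affine function $\ell_t$, and the final error is controlled by $\max_y\sum_t\ell_t(y)$. We show by induction that a call of level $j$ started at $w$ satisfies
\[
\sum_t\ell_t(y)\le(\Lambda+(3j+2)\alpha)V(w,y)+\text{error}\qquad\text{for all }y\in\cX\text{ simultaneously.}
\]
The next level applies this at its own new iterate $w_k$. The errors of the inner call then enter additively, and the outer trajectory is driven only by the less biased estimate $\widehat S_k$. The last term in line \ref{line:outer} absorbs the remaining bias. Each level adds $\cO(\sigma D\sqrt{\lambda/M})$ to the error and at most $2\tm M$ calls to the cost. Appendix \ref{app:namd} has the complete proofs of the theorem and the corollary.

\medskip
\textbf{Discussion.} The overhead $H$ does not depend on $\tm$, and for given $N$ and $U$ it does not depend on the norm or the dimension. It is bounded when $N\le U/\log U$, when $N\le U/\log\log U$, and so on for any fixed number of logarithms. In these ranges, and also when $N\ge\tm U(\log^*U)^3$, we obtain $\cO(N+\tm U)$ with no extra factor. Like the method of \cite{svb}, ours uses $L$, $\sigma$, $D$ and $\tm$. It also stores $n$ records.

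Several ingredients are known. The procedure \textsc{Step} is the accelerated step of \cite{lan}. Solving a proximal subproblem approximately and then redoing the step from its center is the pattern of \cite{solodov,nemirovski04}. Stored gradients serve as control variates in \cite{saga}. The use of a smooth potential to control vector martingales, as in Lemma \ref{lem:dev}, is standard; see \cite{jn08}. The new part is the recursion with delayed checks, whose losses add over the levels.

\medskip
\textbf{Comparison.} The closest result is \cite[Theorem 2, Corollary 2]{svb}. With the hidden factors restored from their Lemmas 1 and 2, it gives an expected error $\varepsilon$ after an expected number
\[
\cO\big(N\log T+R^2\,\tm U\log^2T\big)
\]
of calls, where $T$ is their iteration count. The constant $R^2$ depends on the norm. It is of order $\log d$ for $\ell_1$ and is a power of $d$ for $\ell_p$ with $p>2$, a case that their theorem excludes. Corollary \ref{cor:min} removes $R^2$ and the first logarithm, replaces $\log^2T$ by at most $(\log^*U)^3$, and has a deterministic budget.

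The accelerated methods in \cite{beznosikov,longtails} allow more general noise, but they are Euclidean and multiply the deterministic term by the mixing time. Fort, Juditsky and Liang \cite{fort} and Biyikoglu and Srikant \cite{biyikoglu} obtain a leading term $T^{-1/2}$ without logarithms for non-accelerated Mirror Descent. They assume that the conditional mean of the oracle, respectively the noise, is Lipschitz in $x$, and their bounds depend on that constant. The next result shows that Assumptions \ref{as:smooth}--\ref{as:noise} alone do not allow the overhead to be removed.

\medskip
\textbf{Lower bound.} The known lower bounds are of order $N$ \cite{nesterov} and $\tm U$ \cite{duchi}; they are combined in \cite[Proposition 1]{svb}. Ours can exceed their sum by an unbounded factor. It places no linear-span restriction on the method.

\begin{proposition}[Lower bound for \eqref{eq:min}]\label{prop:lower}
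Let $L,\sigma,D,\varepsilon>0$ be such that $H:=H(U,N)\ge256$. There is a Euclidean ball $\cX$ of diameter $D$, with $\omega=\frac12\|\cdot\|_2^2$, on which the following holds. For every randomized method that makes at most
\[
2^{-50}\,H\,\frac{\sigma^2D^2}{\varepsilon^2}
\]
oracle calls, there is an instance satisfying Assumptions \ref{as:smooth}--\ref{as:noise}, with a stationary chain and $\tm=1$, such that the output $\widehat x$ has $f(\widehat x)-f^*\ge\frac32\varepsilon$ with probability at least $0.9$. In particular, $\E[f(\widehat x)-f^*]>\varepsilon$.

If the method draws its random seed from a finite set, the oracle can be taken of the form $\nabla F(x,Z)$, with $F(\cdot,Z)$ continuously differentiable and $f=\E_\pi F(\cdot,Z)$.
\end{proposition}

The hard function is a sum of $\Omega(H)$ parts that evolve on very different time scales. The chain occasionally remembers its recent samples, and only then does the oracle give information about a part. It withholds this information if the query is correlated with the remembered samples. A query that keeps up with a fast part is necessarily correlated with recent samples, so it is useless for all slower parts. Each part therefore needs its own $\Omega(U)$ calls. The proof is in Appendix \ref{app:lower}.

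For $N=U$ and $\tm=1$, the worst-case complexity thus lies between $\Omega(U\log^*U)$ and $\cO(U(\log^*U)^3)$. The lower bound concerns the order of growth only, as its constants are far from practical. We do not determine the exponent of $\log^*$, nor whether the overhead must multiply $\tm$ when $\tm$ is large.

\subsection{Nested Mirror-Prox}

We now turn to the problem
\begin{equation}\label{eq:vi}
\text{find }x^*\in\cX\text{ such that }\ip{G(x^*)}{x-x^*}\ge0\text{ for all }x\in\cX,
\end{equation}
where $G(x)=\E_\pi G(x,Z)$ need not be a gradient. Assumptions \ref{as:smooth} and \ref{as:convex} are replaced by the next two.

\begin{assumption}\label{as:lip}
$\|G(x)-G(y)\|_*\le L\|x-y\|$ for all $x,y\in\cX$.
\end{assumption}
\begin{assumption}\label{as:mon}
$\ip{G(x)-G(y)}{x-y}\ge0$ for all $x,y\in\cX$.
\end{assumption}

Accuracy is measured by $\mathrm{Err}_{\mathrm{VI}}(x):=\max_{y\in\cX}\ip{G(y)}{x-y}$, as in \cite{jnt,svb}. Only the innermost procedure of the method has to change.

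\begin{algorithm}[ht]
\caption{\texttt{Nested Mirror-Prox (NMP)}}\label{alg:nmp}
\begin{algorithmic}[1]
\State {\bf Parameters:} $n$, $M$, $\alpha>0$ and $\Lambda=L$
\State {\bf Initialization:} global counter $t=0$
\State Call \textsc{Run}$(J,x^0)$ from Algorithm \ref{alg:namd} with the step below, and output $\widehat x^n=\frac1n\sum_{t=1}^nx^t$
\Procedure{Step}{$w$}
\State $t\gets t+1$; call the oracle at $w$, receive $g$ and set $I=\{(1,w,g)\}$
\State $x^t=\argmin_{y\in\cX}\{\ip{\texttt{Estimate}(I)}{y}+(\Lambda+\alpha)V(w,y)\}$
\State Call the oracle at $x^t$ and receive $g^t$
\State \Return $\{(1,x^t,g^t)\}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence of \texttt{NMP} (Algorithm \ref{alg:nmp})]\label{th:vi}
Let Assumptions \ref{as:chain}--\ref{as:mon} hold for an arbitrary norm, and take $\delta,\lambda,\alpha$ as in Theorem \ref{th:min}. Then Algorithm \ref{alg:nmp} makes at most $2n+4\tm JM$ oracle calls, and
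\[
\mathrm{Err}_{\mathrm{VI}}(\widehat x^n)\le\frac{LD^2}{n}+151\,J\sigma D\sqrt{\frac\lambda M}
\]
with probability at least $1-\delta$. The same bound holds for $\E[\mathrm{Err}_{\mathrm{VI}}(\widehat x^n)]$.
\end{theorem}

\begin{corollary}[Parameters tuning for Theorem \ref{th:vi}]\label{cor:vi}
Choose $n$ and $M$ as in Corollary \ref{cor:min}, with $N$ replaced by $N_{\mathrm{VI}}:=\max\{1,LD^2/\varepsilon\}$. Then $\mathrm{Err}_{\mathrm{VI}}(\widehat x^n)\le\varepsilon$ in expectation and with probability at least $1-\delta$, after
\[
T=\cO\big(N_{\mathrm{VI}}+\tm\,\lambda U\,H(\lambda U,N_{\mathrm{VI}})^3\big)\quad\text{oracle calls.}
\]
\end{corollary}

The proofs are in Appendix \ref{app:nmp}.

\medskip
\textbf{Comparison.} For problem \eqref{eq:vi}, the bound of \cite{beznosikov} is $\widetilde\cO(\tm(N_{\mathrm{VI}}+U))$ in the Euclidean norm. That of \cite[Theorem 4]{svb} is $\widetilde\cO(N_{\mathrm{VI}}+\tm U)$ for $1\le p\le2$, with the same hidden factors as in minimization. Corollary \ref{cor:vi} improves it in the same ways. Nakul, Li and Pananjady \cite{nakul} also use several time scales for Markovian VIs. They replay stored states of the chain, and they assume Lipschitz sample operators and a form of strong monotonicity. We do not claim an analogue of Proposition \ref{prop:lower} for \eqref{eq:vi}.

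\newpage
\appendix
\part*{Supplementary Material}

\section{Auxiliary Lemmas and Facts}\label{app:aux}

\subsection{Bregman divergence properties}
Strong convexity gives $V(x,y)\ge\frac12\|x-y\|^2$. Let $z=\argmin_{y\in\cX}\{\ip gy+\sum_lc_lV(w_l,y)\}$ with $c_l>0$. By optimality, $(\sum_lc_l\omega'(w_l)-g)/\sum_lc_l$ is a subgradient of $\omega$ on $\cX$ at $z$, and we take it as $\omega'(z)$. Expanding the divergences gives, with equality,
\begin{equation}\label{eq:three}
\ip g{z-y}\le\sum_lc_l\big[V(w_l,y)-V(w_l,z)-V(z,y)\big]\qquad\text{for all }y\in\cX.
\end{equation}
For differentiable $\omega$ one may instead use $\omega'=\nabla\omega$, and \eqref{eq:three} still holds.

\subsection{Exponential moments}\label{app:exp}
If $X\le c$ almost surely, then $X\preceq c$. If $X_i\preceq c_i$, then $\sum_iX_i\preceq\sum_ic_i$ by convexity of the exponential, whatever the dependence between the $X_i$. If $X\preceq c$, then $\E X\le c$ by Jensen's inequality and $\Prob\{X>c\ln(e/\delta)\}\le\delta$ by Markov's inequality. We also use Hoeffding's lemma: if $\E Y=0$ and $|Y|\le b$, then $\E e^Y\le e^{b^2/2}$.

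\subsection{Kullback--Leibler divergence}\label{app:kl}
The divergence of a random sign with mean $\beta$ from a fair sign is at most their $\chi^2$-divergence, which is $\beta^2$. For probability measures $\Prob_1,\Prob_0$ and an event $A$, the data processing inequality gives
\[
\Prob_1(A)\ln\frac1{\Prob_0(A)}\le\mathrm{KL}(\Prob_1\|\Prob_0)+\ln2 .
\]

\section{Proof of Lemmas \ref{lem:dev} and \ref{lem:est}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:dev}]
Write $\Phi=\Phi_w$ and let $y_\xi$ be the maximizer in $\Phi(\xi)$. By strong concavity,
\[
\ip\xi{y-w}-\alpha V(w,y)\le\Phi(\xi)-\tfrac\alpha2\|y-y_\xi\|^2\qquad\text{for all }y\in\cX.
\]
Taking $y=w$ gives the first inequality below. Adding $\ip\Delta{y-w}$ and maximizing over $y$ gives the second:
\begin{equation}\label{eq:phi}
\tfrac\alpha2\|y_\xi-w\|^2\le\Phi(\xi),\qquad
\Phi(\xi+\Delta)\le\Phi(\xi)+\ip\Delta{y_\xi-w}+\frac{\|\Delta\|_*^2}{2\alpha}.
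\end{equation}
Put $Y_i=\Delta_1+\dots+\Delta_i$ and $\nu_i=\alpha/(\kappa^2(r+i))$. Then $\nu_i+\nu_i^2\kappa^2/\alpha\le\nu_{i-1}$. By \eqref{eq:phi} and Hoeffding's lemma,
\[
\E\big[e^{\nu_i\Phi(Y_i)}\,\big|\,\cF_{i-1}\big]
\le\exp\Big(\Big(\nu_i+\frac{\nu_i^2\kappa^2}\alpha\Big)\Phi(Y_{i-1})+\frac{\nu_i\kappa^2}{2\alpha}\Big)
\le e^{\nu_{i-1}\Phi(Y_{i-1})+1/(2r)}.
\]
Since $\Phi(0)=0$, it follows that $\Phi(Y_r)\preceq1/\nu_r=2r\kappa^2/\alpha$. Finally, \eqref{eq:phi} and Young's inequality give
\[
\Phi(Y_r+B)\le2\Phi(Y_r)+\frac{\kappa^2}\alpha\preceq\frac{(4r+1)\kappa^2}\alpha\le\frac{5r\kappa^2}{\alpha}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:est}]
Condition on $\cF_0$, which fixes the records. Define
\[
\bar e=\frac1{|I|}\sum_{(a,p,g)\in I}a\,(g-G(p)),\qquad
h(z)=\frac1{|I|}\sum_{(a,p,g)\in I}a\,(G(p,z)-G(p)).
\]
Let $(a_i,p_i,g_i)$ be the $i$-th drawn record and let $Z_{(i)}$ be the state at its repeated query. Since $|I|=mn/M$,
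\[
\widehat S-S(I)=\frac nM\sum_{i=1}^m\psi_i,\qquad
\psi_i=a_i\big(G(p_i,Z_{(i)})-G(p_i)\big)-a_i\big(g_i-G(p_i)\big)+\bar e .
\]
We have $\|\psi_i\|_*\le3\sigma$, and the average of $\psi_i$ over the draw of the record is $h(Z_{(i)})$. Also $\E_\pi h=0$ and $\|h\|_*\le\sigma$, so Assumption \ref{as:chain} gives $\|P^{k\tm}h(z)\|_*\le2\sigma2^{-k}$. The $l$-th repeated query is call number $(m+l)\tm$ of Algorithm \ref{alg:est}. Therefore
\[
\|\E[\psi_l|\cF_0]\|_*\le2\sigma2^{-m-l},\qquad
\|\E[\psi_l|\cF_i]\|_*\le2\sigma2^{-(l-i)}\quad(0\le i<l).
\]
Take $B=\frac nM\sum_l\E[\psi_l|\cF_0]$ and the Doob increments
\[
\Delta_i=\frac nM\Big(\psi_i+\sum_{l>i}\E[\psi_l|\cF_i]-\sum_{l\ge i}\E[\psi_l|\cF_{i-1}]\Big).
\]
Then $\|B\|_*\le2^{1-m}\sigma n/M\le2^{-m}\kappa$ and $\|\Delta_i\|_*\le(3+2+2)\sigma n/M=\kappa$.
\end{proof}

\section{Proofs of results for \texttt{NAMD} (Algorithm \ref{alg:namd})}\label{app:namd}

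The main lemma covers both algorithms. Let $w^t$ be the argument of the $t$-th call of \textsc{Step}, and define the affine functions
\begin{align}
\ell_t(y)&=\tfrac tn\ip{\nabla f(x_g^t)}{x^t-y}+\tfrac\Lambda2\|x^t-w^t\|^2&&\text{for Algorithm \ref{alg:namd}},\label{eq:lmin}\\
\ell_t(y)&=\ip{G(x^t)}{x^t-y}&&\text{for Algorithm \ref{alg:nmp}}.\label{eq:lvi}
\end{align}
For a list $I$ returned by \textsc{Run}, let $\ell_I$ be the sum of $\ell_t$ over the steps of that call. We use two properties. First,
\begin{equation}\label{eq:slope}
\ell_I(y)=\ell_I(y')+\ip{S(I)}{y'-y}.
\end{equation}
Second, let $s^t$ be the vector estimated inside the $t$-th step, namely $\frac tn\nabla f(x_g^t)$ or $G(w^t)$. Then
\begin{equation}\label{eq:hint}
\ell_t(y)\le\ip{s^t}{x^t-y}+\Lambda\big(V(w^t,x^t)+V(x^t,y)\big).
\end{equation}
For \eqref{eq:lmin} this is immediate. For \eqref{eq:lvi} it follows from $\ip{G(x^t)-G(w^t)}{x^t-y}\le L\|x^t-w^t\|\,\|x^t-y\|$ and $\Lambda=L$.

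\begin{lemma}\label{lem:rec}
Let $\kappa=7\sigma n/M$ and $\rho_j=\Lambda+(3j+2)\alpha$. Consider any call \textsc{Run}$(j,w_0)$ made by the algorithm, and let $I$ be the list it returns. Then
\[
\cE:=\max_{y\in\cX}\{\ell_I(y)-\rho_jV(w_0,y)\}\preceq(13j+10)\,\frac{m_j\kappa^2}\alpha .
\]
\end{lemma}

\begin{proof}
We use induction on $j$. All procedures start at deterministic times of the chain, so Lemma \ref{lem:est} applies to each call of \texttt{Estimate} with $m\ge1$.

\emph{Level $0$.} Let $s^t+\Xi$ be the estimate used in the step. By \eqref{eq:hint} and \eqref{eq:three},
\begin{align*}
\ell_t(y)&\le(\Lambda+\alpha)V(w_0,y)-\alpha V(w_0,x^t)+\ip\Xi{y-w_0}+\ip{-\Xi}{x^t-w_0}\\
&\le\rho_0V(w_0,y)+\Phi_{w_0}(\Xi)+\Phi_{w_0}(-\Xi).
\end{align*}
If $m_0\ge1$, Lemmas \ref{lem:dev} and \ref{lem:est} give $\cE\preceq10m_0\kappa^2/\alpha$. If $m_0<1$, then $\|\Xi\|_*\le\sigma$ and $\cE\le\sigma^2/\alpha\le m_0\kappa^2/\alpha$, because $m_0\kappa^2=49\sigma^2/m_0$.

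\emph{Level $j\ge1$: a pathwise bound.} Write $K=K_j$, $m=m_{j-1}$ and $\rho=\rho_{j-1}$, so that $\Lambda+3j\alpha=\rho+\alpha$. Put $\Xi_k=\widehat S_k-S(I_k)$, and let $\cE_k$ be the quantity $\cE$ of the $k$-th inner call. By \eqref{eq:slope} and the definition of $\cE_k$,
\[
\ell_{I_k}(y)\le\cE_k+\rho V(w_{k-1},w_k)+\ip{\widehat S_k}{w_k-y}+\ip{\Xi_k}{y-w_k}.
\]
Inequality \eqref{eq:three} for line \ref{line:outer} gives
\[
\ip{\widehat S_k}{w_k-y}\le(\rho+\alpha)\big[V(w_{k-1},y)-V(w_k,y)-V(w_{k-1},w_k)\big]+\frac\alpha K\big[V(w_0,y)-V(w_0,w_k)\big].
\]
Let $d_k=w_0-w_{k-1}$, so that $y-w_k=(y-w_0)+d_k-(w_k-w_{k-1})$. Since $d_1=0$, we have $\sum_kV(w_0,w_k)\ge\frac12\sum_k\|d_k\|^2$. Summing over $k$ yields
\begin{align*}
\ell_I(y)\le{}&\sum_k\cE_k+(\rho+2\alpha)V(w_0,y)+\Big\langle\sum_k\Xi_k,y-w_0\Big\rangle\\
&+\sum_k\big[\ip{-\Xi_k}{w_k-w_{k-1}}-\alpha V(w_{k-1},w_k)\big]+\sum_k\Big[\ip{\Xi_k}{d_k}-\frac\alpha{2K}\|d_k\|^2\Big].
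\end{align*}
As $\rho_j=\rho+3\alpha$, we obtain $\cE\le\sum_k\cE_k+R_1+R_2+R_3$, where
\[
R_1=\Phi_{w_0}\Big(\sum_k\Xi_k\Big),\qquad R_2=\sum_k\Phi_{w_{k-1}}(-\Xi_k),\qquad R_3=\sum_k\Big[\ip{\Xi_k}{d_k}-\frac\alpha{2K}\|d_k\|^2\Big].
\]
By induction and Appendix \ref{app:exp}, $\sum_k\cE_k\preceq(13j-3)Km\kappa^2/\alpha$. Since $Km=m_j$, it remains to show that $R_1+R_2+R_3\preceq13Km\kappa^2/\alpha$.

\emph{The case $m<1$.} Here $j=1$, $K=n/M$, $Km=1$ and $\|\Xi_k\|_*\le\sigma$. Each $R_i$ is at most $K^2\sigma^2/(2\alpha)$, so their sum is at most $\kappa^2/\alpha$.

\emph{The case $m\ge1$.} By Lemma \ref{lem:est}, $\Xi_k=B_k+Y_k$, where $Y_k$ is a sum of $m$ martingale differences bounded by $\kappa$. By \eqref{eq:levels} we have $K\le2^m$, and hence $\|B_k\|_*\le\kappa/K$. The $Km$ differences, taken in chronological order, form one martingale difference sequence. The point $w_{k-1}$ is known before the $k$-th estimate starts. Lemma \ref{lem:dev} thus gives
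\[
R_1\preceq5Km\kappa^2/\alpha,\qquad R_2\preceq5Km\kappa^2/\alpha .
\]
We split $R_3$ into two sums. By Young's inequality,
\[
\sum_k\Big[\ip{B_k}{d_k}-\frac\alpha{4K}\|d_k\|^2\Big]\le\sum_k\frac{K\|B_k\|_*^2}\alpha\le\frac{\kappa^2}\alpha .
\]
Next, put $\nu=\alpha/(2Km\kappa^2)$. Given the history at the start of the $k$-th estimate, Hoeffding's lemma bounds the expectation of $e^{\nu\ip{Y_k}{d_k}}$ by $e^{\nu^2m\kappa^2\|d_k\|^2/2}=e^{\nu\alpha\|d_k\|^2/(4K)}$. Iterating over $k$ gives
\[
\sum_k\Big[\ip{Y_k}{d_k}-\frac\alpha{4K}\|d_k\|^2\Big]\preceq\frac1\nu=\frac{2Km\kappa^2}\alpha .
\]
So $R_3\preceq3Km\kappa^2/\alpha$, which completes the induction.
\end{proof}

Apply Lemma \ref{lem:rec} to the outermost call. We have $J\ge1$, $m_J=M$ and $M\kappa^2=49\sigma^2n^2/M$. By Appendix \ref{app:exp}, both in expectation and with probability at least $1-\delta$,
\begin{equation}\label{eq:master}
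\max_{y\in\cX}\sum_{t=1}^n\ell_t(y)\le\Lambda D^2+5J\alpha D^2+\frac{23\cdot49\,J\lambda\sigma^2n^2}{M\alpha}\le\Lambda D^2+151\,Jn\sigma D\sqrt{\frac\lambda M}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:min}]
Let $a_t=t/n$ and $A_t=a_1+\dots+a_t=t(t+1)/(2n)$. Then $\beta_t^{-1}=a_t/A_t$ and $La_t^2/A_t\le\Lambda$. Moreover, $x_f^t-x_g^t=\frac{a_t}{A_t}(x^t-w^t)$. Smoothness and then convexity give, for every $y\in\cX$,
\begin{align*}
A_tf(x_f^t)&\le A_tf(x_g^t)+\ip{\nabla f(x_g^t)}{A_{t-1}(x_f^{t-1}-x_g^t)+a_t(x^t-x_g^t)}+\tfrac\Lambda2\|x^t-w^t\|^2\\
&\le A_{t-1}f(x_f^{t-1})+a_tf(y)+\ell_t(y).
\end{align*}
Summing over $t$ gives $A_n(f(x_f^n)-f^*)\le\max_y\sum_t\ell_t(y)$. The error bound follows from \eqref{eq:master}, $A_n\ge n/2$ and $\Lambda=2L/n$.

We count the calls for both algorithms at once. At most $2n$ calls are made outside \texttt{Estimate}. The estimates inside the steps cost at most $n\cdot2m_0\tm=2\tm M$. At level $j$ there are $M/m_{j-1}$ estimates in total, each of cost at most $2m_{j-1}\tm$. The sum is at most $2n+2(J+1)\tm M\le2n+4\tm JM$.
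\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:min}]
Put $u=\lambda U$ and $H=H(u,N)$. The required $M$ exists because $J(n,M)\le1+\log^*M$. The two terms in Theorem \ref{th:min} are at most $\varepsilon/4$ and $302\cdot2^{-19/2}\varepsilon\le\varepsilon/2$.

If $M=1$, then $J=1$ and every call of \texttt{Estimate} has $m=1/n<1$. The cost is then at most $2n=\cO(N)$.

Let $M\ge2$. By minimality,
\begin{equation}\label{eq:minimal}
M<2^{20}u\,J(n,M/2)^2\le2^{20}u\,(1+\log^*M)^2 .
\end{equation}
Since $(1+\log^*M)^2=\cO(\sqrt M)$, this gives $M=\cO(u^2)$. Let $M'\in\{M/2,M\}$. Then $M'\ge2^{18}u$ and $n<8N$, so $M'/n\ge u/N$. The sequence \eqref{eq:levels} for $(n,M')$ satisfies
\[
m_{r+1}\ge\min\big\{M',\exp_2^{[r]}(\max\{1,M'/n\})\big\}.
\]
At $r=H$ the iterated exponential is at least $\max\{u,2\}$, and after $\cO(1)$ further iterations it exceeds $M$. Hence $J(n,M')\le H+\cO(1)$. Now \eqref{eq:minimal} gives $M=\cO(uH^2)$, and the cost is $\cO(N+\tm uH^3)$.
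\end{proof}

\section{Proofs of results for \texttt{NMP} (Algorithm \ref{alg:nmp})}\label{app:nmp}

\begin{proof}[Proof of Theorem \ref{th:vi}]
By monotonicity, $\ip{G(y)}{x^t-y}\le\ell_t(y)$ for the functions \eqref{eq:lvi}. Thus $n\,\mathrm{Err}_{\mathrm{VI}}(\widehat x^n)\le\max_y\sum_t\ell_t(y)$, and \eqref{eq:master} with $\Lambda=L$ gives the bound. The calls were counted in the proof of Theorem \ref{th:min}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:vi}]
Both terms in Theorem \ref{th:vi} are at most $\varepsilon/4$. The cost estimate in the proof of Corollary \ref{cor:min} applies with $N_{\mathrm{VI}}$ in place of $N$.
\end{proof}

\section{Lower bound}\label{app:lower}

A randomized method chooses each query and its output in $\cX$ as a measurable function of a random seed and the previous answers. We may assume that it makes exactly $T$ calls, and we regard the output as query number $T+1$. All norms in this section are Euclidean, and the notation is independent of Appendices \ref{app:lemmas}--\ref{app:nmp}.

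The construction borrows three ideas. The maximum of shifted pieces is due to Nemirovski \cite{nemirovski94}. Noise that slows down the discovery of coordinates is used in \cite{arjevani}. Lemma \ref{lem:trace} is a fingerprinting argument of the kind developed in differential privacy \cite{buv,dwork}.

\subsection{The function}

Let $J\ge64$ and $k_1\ge J$ be powers of two. For the \emph{scales} $j=1,\dots,J$ define
\begin{equation}\label{eq:scales}
b_j=(2Jk_j)^{k_j},\qquad m_j=16b_j^4,\qquad k_{j+1}=Jm_j .
\end{equation}
Let $S\ge8m_J$ be a power of two, and put
\[
n_j=\frac S{m_j},\qquad r_j=\frac1{2\sqrt{Jn_j}},\qquad h_j=\frac{r_j}{16n_j},\qquad T=2^{-29}JS .
\]
Let $\cC$ be the set of triples $c=(j,i,a)$ of positive integers with $j\le J$, $i\le n_j$ and $a\le b_j$. The variable is $x=(x_c)_{c\in\cC}$ with $x_c\in\R^p$, where $p$ is chosen later. The domain is the unit ball.

An instance is given by \emph{keys} $v_c\in[-p^{-1/2},p^{-1/2}]^p$ and \emph{secrets} $\theta_{j,i}\in\{\pm b_j^{-1/2}\}^{b_j}$. We draw all of them independently and uniformly. Put $y_c=\ip{v_c}{x_c}$; the map $x\mapsto y$ is $1$-Lipschitz. The vector $y_j$ of scale $j$ consists of $n_j$ \emph{blocks} $y_{j,i}\in\R^{b_j}$.

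We omit $j$ when it is fixed. With $\lambda$ ranging over the probability simplex in $\R^n$, define
\[
\phi_i(y_i)=\tfrac12\sqrt{h^2+\|y_i\|^2}-\ip{\theta_i}{y_i},\qquad
\Psi(y)=\max_\lambda\Big\{\sum_{i=1}^n\lambda_i\big(\phi_i(y_i)-2hi\big)-\frac h2\|\lambda\|^2\Big\},
\]
and
\[
f(x)=\sum_{j=1}^J\frac{\Psi_j(y_j)}{\sqrt{Jm_j}} .
\]
From now on $\lambda$ denotes the maximizer, and $\lambda^{<l}$ the maximizer among vectors supported on $\{1,\dots,l-1\}$. Put $\mu^1=e_1$ and $\mu^l=\frac12(e_l+\lambda^{<l})$ for $l\ge2$, where $e_l$ is the $l$-th basis vector. Note that $\mu^l$ does not depend on $\theta_l,\dots,\theta_n$.

Block $i$ is \emph{open} if $\ip{\theta_i}{y_i}>\frac12\|y_i\|$, and \emph{closed} otherwise. A zero block is closed. The \emph{level} of $y_j$ is the least $l$ such that block $l$ is closed and all later blocks vanish. If there is no such $l$, the level is $n$.

\begin{lemma}\label{lem:f}
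\begin{itemize}
\item[(a)] As a function of $y$, and hence of $x$, $f$ is convex, $1$-Lipschitz and $L_0$-smooth with $L_0=96n_1^2/\sqrt S$.
\item[(b)] For every $l$ and all $i\le l$ we have $\lambda_i\le2\mu_i^l$. If $l$ is the level, then $\lambda_i=0$ for $i>l$.
\item[(c)] Suppose that $\|v_c\|\ge\frac12$ for all $c$, that $\|x\|\le1$, and that $\|y_{j,n_j}\|\le h_j$ for all but at most $J/64$ scales. Then $f(x)-f^*\ge3/(32\sqrt S)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Each $\phi_i$ is convex, $\frac32$-Lipschitz and $\frac1{2h}$-smooth. So $\Psi$ is convex, with $\nabla\Psi=(\lambda_i\nabla\phi_i)_i$ and $\|\nabla\Psi\|\le\frac32$. Put $s_i=\phi_i-2hi$. The vector $\lambda$ is the projection of $s/h$ onto the simplex, so it is $\frac3{2h}$-Lipschitz in $y$. Thus $\nabla\Psi$ has Lipschitz constant at most $\frac9{4h}+\frac1{2h}\le\frac3h$. Different scales use disjoint variables, and $3/(h_j\sqrt{Jm_j})=96n_j^2/\sqrt S\le L_0$. The gradient of $f$ has norm at most $\frac32m_1^{-1/2}\le1$.

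(b) We have $\lambda_i=(s_i-\nu)_+/h$, where $\nu$ solves $\sum_i(s_i-\nu)_+=h$. Removing indices cannot increase $\nu$, so $\lambda_i\le\lambda_i^{<l}$ for $i<l$. Also $\lambda_l\le1\le2\mu_l^l$. If the level is $l<n$, then $\phi_l\ge0$ and $\phi_i=h/2$ for $i>l$. Hence $s_i<s_l-h\le\nu$ for $i>l$.

(c) The vector with blocks $y_{j,i}=r_j\theta_{j,i}$ has norm $\frac12$. It is attained at the point $x_c=y_cv_c/\|v_c\|^2$ of the unit ball. There $\phi_i\le(h-r)/2$, so $\Psi_j\le-r_j/2$. Since $r_j/\sqrt{Jm_j}=1/(2J\sqrt S)$, we get $f^*\le-1/(4\sqrt S)$.

Now take the given $x$. For every $i$, the choice $\lambda=e_i$ shows that $\Psi\ge-\frac12\|y_i\|-2hn-\frac h2$. For a non-exceptional scale take $i=n$, which gives $\Psi_j\ge-3h_jn_j=-3r_j/16$. For an exceptional scale take the block of least norm, which gives $\Psi_j\ge-3r_j/16-\|y_j\|/(2\sqrt{n_j})$. By Cauchy--Schwarz, the norms $\|y_j\|$ of the exceptional scales sum to at most $\sqrt J/8$. Hence $f(x)\ge-\frac3{32\sqrt S}-\frac1{16\sqrt S}=-\frac5{32\sqrt S}$.
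\end{proof}

\subsection{The chain and the oracle}

Fix the keys and secrets, and put $\chi=1/(100T)$. At every time $t\in\mathbb Z$ draw the following variables, all independently:
\begin{itemize}
\item \emph{samples} $\zeta_{c,t}\in\{\pm p^{-1/2}\}^p$ for $c\in\cC$, with independent entries and mean $v_c$; we write $\zeta_t=(\zeta_{c,t})_c$;
\item \emph{coins} $\gamma_{j,q,t}\sim\mathrm{Bernoulli}(1/(2Jk_j))$ for $j\le J$ and $1\le q\le k_j$;
\item two uniform variables on $[0,1]$ for each scale, and a bit $\eta_t\sim\mathrm{Bernoulli}(\chi)$.
\end{itemize}
Define registers by $W_{j,0,t}=\zeta_t$ and, for $1\le q\le k_j$,
\[
W_{j,q,t}=\begin{cases}(W_{j,q-1,t-1},\zeta_t)&\text{if }\gamma_{j,q,t}=1\text{ and }W_{j,q-1,t-1}\ne\bot,\\ \bot&\text{otherwise.}\end{cases}
\]
The state $Z_t$ consists of the variables drawn at time $t$ and the registers at time $t$. This is a stationary Markov chain. With probability at least $\frac12$ all coins at time $t$ are zero, and then $Z_t$ is determined by the fresh variables alone. Coupling two copies through the same fresh variables proves Assumption \ref{as:chain} with $\tm=1$.

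Scale $j$ is \emph{active} at time $t$ if $W_{j,k_j,t}\ne\bot$, that is, if $\gamma_{j,q,t-k_j+q}=1$ for all $1\le q\le k_j$. This event has probability $1/b_j$. Different pairs $(j,t)$ use disjoint coins, so these events are independent. When scale $j$ is active, $Z_t$ contains $\zeta_{t-k_j},\dots,\zeta_t$.

Choose $\iota>0$, independent of $p$, such that $L_0\iota\sqrt{|\cC|}\le\chi/2$ and $\iota\sqrt{b_j}\le h_j$ for all $j$. Let $\widetilde y_c=y_c$ if $|y_c|>\iota$, and $\widetilde y_c=0$ otherwise. From now on, the blocks and levels of a query are those of $\widetilde y$. A query $x$ at time $t$ is \emph{$j$-stale} if
\[
|\ip{x_c}{\zeta_{c,t'}-v_c}|\le\iota/T\qquad\text{for all }c\in\cC\text{ and }t-k_j\le t'<t .
\]
We define a preliminary oracle $G_0(x,Z_t)$. For each scale $j$ it does the following, using the two uniform variables and evaluating everything at $\widetilde y_j$.
\begin{enumerate}
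\item Compute the level $l$ and \emph{select} $c=(j,i,a)$ with probability $\mu_i^l/b_j$.
\item Draw a sign $\epsilon\in\{\pm1\}$. Its mean is $\beta=\lambda_i\,\partial_a\phi_i/(4\mu_i^l)$ if scale $j$ is active and $x$ is $j$-stale, and zero otherwise.
\item Put $J^{-1/2}\epsilon\,\zeta_{c,t}$ in component $c$ of the answer.
\end{enumerate}
All other components are zero. We call $(c,\epsilon)$ the \emph{label} of scale $j$ at time $t$. By Lemma \ref{lem:f}(b),
\begin{equation}\label{eq:beta}
|\beta|\le\tfrac12|\partial_a\phi_i|\le\tfrac34 .
\end{equation}
Staleness is tested only when the state contains the samples it needs. So $G_0$ is a function of $(x,Z_t)$, and $\|G_0\|=1$.

For a fixed $x$, Lemma \ref{lem:f}(b) and $4b_j^2=\sqrt{m_j}$ show that component $c=(j,i,a)$ of $\E_\pi G_0(x,Z)$ is
\[
\Prob\{x\text{ is $j$-stale}\}\,\frac{\partial_c\Psi_j(\widetilde y_j)}{\sqrt{Jm_j}}\,v_c .
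\]
The variance of $\ip{x_c}{\zeta_{c,t'}}$ is at most $\|x_c\|^2/p$. By Chebyshev's inequality, $x$ fails to be $j$-stale with probability at most $k_jT^2/(p\iota^2)$. We take $p$ so large that this is at most $\chi/2$ for all $j$. Since $\|y-\widetilde y\|\le\iota\sqrt{|\cC|}$, Lemma \ref{lem:f}(a) gives $\|\nabla f(x)-\E_\pi G_0(x,Z)\|\le\chi$. The final oracle is
\[
G(x,Z_t)=G_0(x,Z_t)+\frac{\eta_t}\chi\big(\nabla f(x)-\E_\pi G_0(x,Z)\big).
\]
It has stationary mean $\nabla f(x)$ and satisfies $\|G(x,z)-\nabla f(x)\|\le3$. With probability at least $0.99$ it agrees with $G_0$ at all times $1,\dots,T$.

\subsection{Progress of a method}

In this subsection the method is deterministic and uses $G_0$. Its queries are $x^1,\dots,x^{T+1}$. Probabilities include the draw of the keys and secrets. The first lemma says that a query correlated with a key is also correlated with one of the observed samples of that key.

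\begin{lemma}\label{lem:trace}
For all large $p$, the following event $\cG$ has probability at least $0.99$. All keys have norm at least $\frac12$. Moreover, whenever $\widetilde y_c\ne0$ for the query $x^t$, there is a time $t'<t$ at which $c$ was selected and $|\ip{x_c^t}{\zeta_{c,t'}-v_c}|>\iota/T$.
\end{lemma}

\begin{proof}
As $p\to\infty$, $\|v_c\|^2\to\frac13$ in probability, which handles the first requirement.

Fix $t$, $c$ and a possible sequence of labels of all scales before time $t$. Let $x$ be the query that the method would make at time $t$ if its answers were formed from these labels. Then $x$ is a function of the samples named by the labels. Let $A$ be the set of times at which the sequence selects $c$.

Given the named samples, the entries of $v_c$ are independent. By Laplace's rule of succession, the conditional mean of $v_c$ is $\sum_{t'\in A}\zeta_{c,t'}/(|A|+2)$. Hence the vector
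\[
R=2v_c-\sum_{t'\in A}(\zeta_{c,t'}-v_c)
\]
has conditionally independent centered entries, each of variance at most $(T+2)^2/p$. Chebyshev's inequality gives $\Prob\{|\ip{x_c}R|>\iota\}\le(T+2)^2/(p\iota^2)$.

The number of choices of $t$, $c$ and the label sequence is finite and does not depend on $p$. So, with probability tending to one, $|\ip{x_c}R|\le\iota$ for all of them, including the sequence that actually occurs. On this event, $|\ip{x_c}{v_c}|>\iota$ implies $|\sum_{t'\in A}\ip{x_c}{\zeta_{c,t'}-v_c}|>\iota$. The sum has at most $T$ terms, so one of them exceeds $\iota/T$ in absolute value.
\end{proof}

Fix a scale $j$. Let $l_t$ be the level of $x^t$, and let $t_i$ be the first time $t\le T+1$ with $l_t\ge i$, or $\infty$ if there is none. Block $i$ can be selected only from time $t_i$ on. So on $\cG$ it vanishes in all queries up to and including time $t_i$. In particular, all blocks after $i$ vanish at time $t_{i+1}$, although the level then exceeds $i$. Consequently, for $i<n$,
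\begin{equation}\label{eq:open}
\text{on }\cG,\quad t_{i+1}<\infty\ \text{ implies that block $i$ is open at time $t_{i+1}$ and that }t_i<t_{i+1}.
\end{equation}

For $i<n$, \emph{stage $i$} is the time interval $[t_i,t_{i+1})$. A query in it is \emph{useful} for scale $j$ if $l_t=i$ and the query is $j$-stale. The stage is \emph{cheap} if $t_{i+1}<\infty$, $t_{i+1}-t_i\le k_{j+1}$, and it contains at most $2^{-20}m_j$ useful queries.

\begin{lemma}\label{lem:stage}
For all $j$ and $i<n_j$, $\ \Prob(\cG\cap\{\text{stage $i$ of scale $j$ is cheap}\})\le2^{-12}$.
\end{lemma}

\begin{proof}
Write $\theta=\theta_{j,i}$, $b=b_j$ and $m=m_j$. Condition on all keys, all samples, all other secrets, and the coins and uniform variables of the other scales. The secret $\theta$ remains uniform. Each query is now a function of the earlier labels of scale $j$, and this function does not involve $\theta$.

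We define two auxiliary experiments by modifying the oracle at scale $j$. In both, the oracle replaces the blocks after $i$ by zero and computes the level, denoted $l'$, as if block $i$ were closed. It then selects according to $\mu^{l'}$. Thus $l'\le i$, and neither $l'$ nor $\mu^{l'}$ depends on $\theta$. If $l'<i$, the sign follows the original rule, which does not involve $\theta$ because block $i$ vanishes. If $l'=i$, the experiments differ:
\begin{itemize}
\item in experiment $1$, the sign follows the original rule for the first $2^{-20}m$ queries that are $j$-stale and have $l'=i$, and is fair for all other queries with $l'=i$;
\item in experiment $0$, the sign is always fair.
\end{itemize}
Bound \eqref{eq:beta} still holds, since the first part of Lemma \ref{lem:f}(b) is valid for every $l$. Let $\Prob_1$ and $\Prob_0$ be the joint laws of $\theta$ and the labels of scale $j$ in the two experiments.

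Activity at time $t$ has probability $1/b$ and is independent of $\theta$ and of the earlier labels. Given these, the laws of the next label differ between the experiments for at most $2^{-20}m$ queries. For each such query, Appendix \ref{app:kl} and \eqref{eq:beta} bound the divergence by
\[
\sum_{i',a}\frac{\mu_{i'}^{l'}}b\Big(\frac{\partial_a\phi_{i'}}{2b}\Big)^2\le\frac9{16b^3}=\frac{9b}m .
\]
The chain rule gives $\mathrm{KL}(\Prob_1\|\Prob_0)\le9\cdot2^{-20}b$.

Let $A$ be the event that block $i$ is open in one of the at most $k_{j+1}$ queries that follow the first query with $l'=i$. Under $\Prob_0$ the queries are independent of $\theta$. By Hoeffding's inequality, a fixed block is open with probability at most $e^{-b/8}$. Since $J\le b$ and $b\ge2^{64}$,
\[
\Prob_0(A)\le16Jb^4e^{-b/8}\le e^{-b/16}.
\]
Appendix \ref{app:kl} now gives $\Prob_1(A)\le144\cdot2^{-20}+16/b\le2^{-12}$.

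Finally, run the true process and experiment $1$ with the same random variables. Suppose that $\cG$ holds and that stage $i$ is cheap in the true process. Before time $t_{i+1}$ the level is at most $i<n$, so block $i$ is closed and the later blocks vanish. Also, at most $2^{-20}m$ of these queries are $j$-stale with level $i$. So no modification takes effect, and the two runs have the same queries up to and including time $t_{i+1}$. By \eqref{eq:open}, $A$ occurs in experiment $1$. Averaging over the conditioning finishes the proof.
\end{proof}

\begin{lemma}\label{lem:count}
With probability at least $0.92$, the output satisfies $f(x^{T+1})-f^*\ge3/(32\sqrt S)$.
\end{lemma}

\begin{proof}
Let $X_j$ be the number of cheap stages of scale $j$, divided by $n_j$. By Lemmas \ref{lem:trace} and \ref{lem:stage} and Markov's inequality, the event $\cG\cap\{\sum_jX_j\le J/256\}$ has probability at least $0.99-\frac1{16}\ge0.92$. We work on this event. Call scale $j$ \emph{finished} if its time $t_{n_j}$ is finite. We claim that at most $J/64$ scales are finished.

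Consider a finished scale $j$. Call a stage $i$ with $2\le i<n_j$ \emph{regular} if it is not cheap and $t_{i+1}-t_{i-1}\le k_{j+1}$. The differences $t_{i+1}-t_{i-1}$ sum to at most $2T$, so at most $2T/k_{j+1}=2^{-28}n_j$ of them exceed $k_{j+1}$. As $n_j\ge8$, there are at least $n_j(\frac12-X_j)$ regular stages. Each contains more than $2^{-20}m_j$ useful queries. Let $Q_j\subset\{1,\dots,T\}$ be the set of times of these queries. Then
\[
|Q_j|\ge2^{-20}S\big(\tfrac12-X_j\big).
\]

The sets $Q_j$ are pairwise disjoint. Indeed, let $t\in Q_j$ belong to stage $i$. Since $l_t=i\ge2$, block $i-1$ or block $i$ of $x^t$ is nonzero. By Lemma \ref{lem:trace}, there are $c$ and $t'\in[t_{i-1},t)$ with $|\ip{x_c^t}{\zeta_{c,t'}-v_c}|>\iota/T$. Regularity gives $t-t'\le k_{j+1}\le k_{j'}$ for every $j'>j$. So $x^t$ is not $j'$-stale, and $t\notin Q_{j'}$.

If more than $J/64$ scales were finished, we would obtain
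\[
T\ge2^{-20}S\Big(\frac J{128}-\frac J{256}\Big)=2^{-28}JS=2T,
\]
which is impossible. This proves the claim.

At an unfinished scale the level of the output is less than $n_j$, so $\widetilde y_{j,n_j}=0$ and $\|y_{j,n_j}\|\le\iota\sqrt{b_j}\le h_j$. Lemma \ref{lem:f}(c) completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}

\begin{proof}
\emph{Parameters.} Since $H(U,1)=1$, we have $N>1$ and thus $N^2=LD^2/\varepsilon$. Put $s=\max\{1,U/N\}$. Choose powers of two $J$, $k_1$ and $S$ with
\[
\frac H8<J\le\frac H4,\qquad\max\{J,s\}\le k_1<2\max\{J,s\},\qquad\frac U{2\cdot288^2}<S\le\frac U{288^2}.
\]
Then $J\ge64$ and $k_1\le\exp_2^{[J]}(s)$. As $64\le J\le k_j$, definition \eqref{eq:scales} gives $k_{j+1}\le16k_j(2k_j^2)^{4k_j}\le\exp_2^{[2]}(k_j)$. Since $3J+1<H$, the definition of $H$ yields
\[
2^{21}m_J\le2^{k_{J+1}}\le\exp_2^{[3J+1]}(s)<U .
\]
Hence $S>2^{-18}U>8m_J$, so the construction applies, and $T=2^{-29}JS\ge2^{-50}HU$.

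\emph{A fixed instance.} Apply Lemma \ref{lem:count} for each value of the seed, and recall that $G$ agrees with $G_0$ with probability at least $0.99$. By averaging, there are fixed keys and secrets for which the method with oracle $G$ has error at least $3/(32\sqrt S)$ with probability at least $0.9$.

\emph{Sample functions.} Suppose that the seed takes finitely many values. For each $x$ the answer $G(x,\cdot)$ takes finitely many values, so the set $Q$ of points that the method can query on this instance is finite. Let $\varrho>0$ be less than half the least distance between points of $Q$. Take a smooth $\varphi:[0,\infty)\to[0,1]$ that equals $1$ near zero, vanishes on $[1,\infty)$ and has $|\varphi'|\le2$. Define
\[
F(x,z)=f(x)+\sum_{q\in Q}\ip{G(q,z)-\nabla f(q)}{x-q}\,\varphi\big(\|x-q\|/\varrho\big).
\]
Then $\E_\pi F=f$, $\E_\pi\nabla F=\nabla f$ and $\|\nabla F(x,z)-\nabla f(x)\|\le9$ everywhere. Moreover, $\nabla F(q,z)=G(q,z)$ for $q\in Q$. Replacing $G$ by $\nabla F$ therefore does not change the run. With either oracle the noise is at most $9$.

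\emph{Rescaling.} On the ball of radius $D/2$, use the function $\frac{\sigma D}{18}f(2x/D)$ with the oracle rescaled accordingly. Methods for this problem correspond to methods on the unit ball. The noise is at most $\sigma$, and $V\le D^2/2$ on the ball. Since $n_1\le S/k_1\le N/288^2$, the smoothness constant is
\[
\frac{2\sigma}{9D}\cdot\frac{96n_1^2}{\sqrt S}\le\frac{10^4n_1^2\varepsilon}{D^2}\le\frac{N^2\varepsilon}{D^2}=L .
\]
With probability at least $0.9$, the error is at least
\[
\frac{\sigma D}{18}\cdot\frac3{32\sqrt S}=\frac{\sigma D}{192\sqrt S}\ge\frac32\,\varepsilon .\qedhere
\]
\end{proof}

\end{document}
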